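# Certifying Sample-based Detectability from Noisy Data: A Kalman–Ho–Narendra Criterion for Irregular Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability guarantees for data-based state estimation with irregular measurements assume that the unknown system is sample-based detectable. We show how noisy offline input, state and output data can certify this property for all sampling patterns with gaps of at most $\delta$ steps. A detectable discrete-time linear system of order $n$ remains detectable under all these patterns unless the ratio of two distinct non-decaying eigenvalues is a root of unity of some order $d$ with $\varphi(d)\le (n-1)^2(\delta-1)$, where $\varphi$ is Euler's function. If the system has no double resonance up to a period that is polynomial in $n$ and nearly linear in $\delta$, then detectability under the periodic patterns of periods $1,\dots,\delta$ is necessary and sufficient. When the estimated eigenvalues are separated, these criteria give a sufficient data-based test of polynomial size. Finally, we consider undamped systems with $p<n$ sensors in general position, a fixed exciting experiment, and noise of at most half its assumed bound $\varepsilon$. For almost all frequencies, the largest certifiable gap is $\varepsilon^{-\ell/(\ell+1)+o(1)}$ as $\varepsilon\to0$, where $\ell=\lfloor p/2\rfloor+1$.

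**Keywords:** Data-based estimation, Irregular measurements, Detectability, Data informativity

## 1. Introduction

This paper concerns state estimation for linear systems whose model is unknown and whose output is measured rarely. Moving horizon estimation (MHE) can be carried out with a recorded trajectory in place of a model (Wolff et al., 2024). Wolff et al. (2025) extended this approach to irregular online measurements, such as occasional blood samples. They proved practical robust stability under a sample-based detectability assumption.

This assumption, however, is about the unknown system, and its constants enter the tuning of the estimator. One would like to verify it from the offline data. Since the measurement times are often not known in advance, the verification should cover every pattern with gaps of at most $\delta$ steps. For periodic sampling, the criterion of Kalman, Ho and Narendra (1963) says that detectability can be lost only if two distinct non-decaying eigenvalues become equal after sampling. For irregular sampling, the Skolem–Mahler–Lech theorem shows that it suffices to exclude every root of unity as a ratio of such eigenvalues. But roots of unity are dense, so data that leave the frequency of an undamped oscillation uncertain can never exclude them all. The question is therefore *which finitely many resonances matter for a given $\delta$*.

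Several works treat irregular sampling with a known model. Wang et al. (2011) count the samples needed in continuous time, at a rate proportional to the spread of the eigenfrequencies. Krauss et al. (2022, 2025) give sampling conditions for discrete-time observability and detectability. Jungers et al. (2018) prove that detectability under automaton-constrained data losses is decidable, by a search through loss patterns. Park and Sahai (2013) identify eigenvalues with root-of-unity ratios as the obstruction in intermittent Kalman filtering.

Finite lists of resonances can be extracted from number theory, but they are at least exponential in the system order $n$. The finite-field argument of Canetti et al. (2000) and Kelley (2016) carries over to complex roots of unity and requires orders up to $(2\delta)^{n-1}$. The theorems of Evertse (1999) and Schmidt (2000) give orders up to $c(n)\delta$, with $c(n)$ superexponential. If all ratios have the same prime order, Chebotarev's theorem on Fourier minors gives a linear bound (see Tao, 2005). Noisy data cannot restrict the ratios in this way.

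In contrast, we show that resonances of order $O(n^2\delta\log\log(n^2\delta))$ suffice for every linear system, and that orders of size $n\delta$ cannot be ignored. We also show that, in the absence of double resonances of polynomially bounded period, periodic sampling is exactly the worst case (Section 3). These criteria lead to certificates that use only noisy data (Section 4). For undamped systems with typical frequencies and sensors in general position, we determine the exponent with which the largest certifiable gap grows as the noise vanishes (Section 5). The results concern detectability itself and do not bound the size of its constants.

## 2. Preliminaries and Setup

We write $\mathbb I_{\ge0}$ for the nonnegative integers, $\|\cdot\|$ for the Euclidean and spectral norms, and $\langle a\rangle$ for the distance from $a\in\mathbb R$ to the nearest integer. The order of a root of unity $\zeta$ is the least $d\ge1$ with $\zeta^d=1$. There are $\varphi(d)$ roots of unity of order $d$.

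We consider real systems
$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t) \tag{1}$$
with $n\ge2$ states, $m$ inputs and $p$ outputs. An eigenvalue $\lambda$ of $A$ is *critical* if $|\lambda|\ge1$. The sum of the generalized eigenspaces of the critical eigenvalues is denoted by $X_+\subseteq\mathbb C^n$.

For an integer $\delta\ge1$, let $K_\delta$ consist of all infinite sets $\Omega=\{t_1<t_2<\cdots\}\subseteq\mathbb I_{\ge0}$ with $t_1\le\delta$ and $t_{j+1}-t_j\le\delta$ for all $j$.

**Definition 1.** The pair $(A,C)$ is *$\delta$-detectable* if there are $c\ge1$ and $\eta\in(0,1)$ such that
$$\|A^tx\|^2\le c\,\eta^t\|x\|^2+c\sum_{j\in\Omega,\ j<t}\eta^{t-j-1}\|CA^jx\|^2 \tag{2}$$
for all $x\in\mathbb R^n$, $t\in\mathbb I_{\ge0}$ and $\Omega\in K_\delta$.

This is the sample-based exponential incremental output-to-state stability assumed by Wolff et al. (2025), taken on $\mathbb R^n$ and for all patterns with maximal gap at most $\delta$. In their notation, $P_1=I$, $P_2=cI$ and $R=cI$. Choosing $\Omega=d\,\mathbb I_{\ge0}$ shows that $\delta$-detectability implies detectability of $(A^d,C)$ for every $d\le\delta$.

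We use the Skolem–Mahler–Lech theorem in the following form.

**Lemma 1** (Lech, 1953). *The zero set of a complex linear recurrence sequence is the union of a finite set and finitely many infinite arithmetic progressions.*

In an offline phase, we record exact inputs $u(t)$ and noisy outputs $\tilde y(t)$ for $0\le t<H$, and noisy states $\tilde x(t)$ for $0\le t\le H$. Each noise entry has magnitude at most $\varepsilon$. Let $\Sigma$ be the set of all
$$\Theta=\begin{bmatrix}A&B\\C&D\end{bmatrix}$$
for which (1) has a trajectory with the recorded input whose states and outputs lie entrywise within $\varepsilon$ of the records. The true system belongs to $\Sigma$. Define
$$\Phi=\begin{bmatrix}\tilde x(0)&\cdots&\tilde x(H-1)\\u(0)&\cdots&u(H-1)\end{bmatrix},\qquad
\Psi=\begin{bmatrix}\tilde x(1)&\cdots&\tilde x(H)\\\tilde y(0)&\cdots&\tilde y(H-1)\end{bmatrix}.$$

**Assumption 1.** The matrix $\Phi$ has full row rank, and its smallest singular value $\sigma$ exceeds $\bar\varepsilon:=\varepsilon\sqrt{(n+p)H}$.

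Let $\hat\Theta=\Psi\Phi^\dagger$, with blocks $\hat A,\hat B,\hat C,\hat D$. The following least-squares bound is standard.

**Lemma 2.** *Under Assumption 1, $\Sigma$ is compact, and every $\Theta\in\Sigma$ satisfies*
$$\|\Theta-\hat\Theta\|\le r:=\frac{(1+\|\hat\Theta\|)\bar\varepsilon}{\sigma-\bar\varepsilon}.$$

*Proof.* We have $\Psi-E_2=\Theta(\Phi-E_1)$ with $\|E_1\|,\|E_2\|\le\bar\varepsilon$. Hence $\Theta-\hat\Theta=(\Theta E_1-E_2)\Phi^\dagger$, and so $\|\Theta-\hat\Theta\|\le(1+\|\hat\Theta\|+\|\Theta-\hat\Theta\|)\bar\varepsilon/\sigma$. This gives the bound. The set $\Sigma$ is closed because the admissible initial states form a compact set. ∎

The next definition follows the informativity viewpoint of van Waarde et al. (2020).

**Definition 2.** The data are *$\delta$-informative* if every member of $\Sigma$ is $\delta$-detectable. The supremum of such $\delta$ is $\delta_{\rm irr}$. The supremum of those $\delta$ for which $(A^d,C)$ is detectable for every member and every $d\le\delta$ is $\delta_{\rm per}$. Empty suprema are zero.

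Thus $\delta_{\rm irr}$ is the largest gap that any method can certify from the data alone, and $\delta_{\rm irr}\le\delta_{\rm per}$.

## 3. Resonance Criteria for Irregular Sampling

Two critical eigenvalues belong to the same *resonance class* if their ratio is a root of unity. Classes are sets, so multiplicities are ignored. For a class $\mathcal C$ and $d\ge2$, let $N_d(\mathcal C)$ be the number of ordered pairs $(\lambda,\mu)\in\mathcal C^2$ for which $\lambda/\mu$ has order $d$.

The first result allows any number of outputs and any Jordan structure.

**Theorem 1.** *Let $(A,C)$ be detectable. Suppose that every resonance class $\mathcal C$, with $k=|\mathcal C|$, satisfies*
$$(\delta-1)(k-1)\,N_d(\mathcal C)<k\,\varphi(d)\qquad\text{for all }d\ge2. \tag{3}$$
*Then $(A,C)$ is $\delta$-detectable. In particular, this holds if no ratio of two distinct critical eigenvalues is a root of unity of an order $d$ with*
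$$\varphi(d)\le(n-1)^2(\delta-1). \tag{4}$$

To state an exact criterion, we say that a period $q$ *merges* a pair $\{\lambda,\mu\}$ of distinct critical eigenvalues if $\lambda^q=\mu^q$. It then also merges the conjugate pair $\{\bar\lambda,\bar\mu\}$.

**Definition 3.** The matrix $A$ has a *double resonance of period $q$* if $q$ merges two pairs that are neither equal nor conjugate to each other.

Set
$$W=\max\Big\{\frac d{\varphi(d)}:\varphi(d)\le n^2\delta\Big\},\qquad Q=n^4W^2\delta. \tag{5}$$
The classical lower bound on $\varphi$ gives $W=O(\log\log(n^2\delta))$ (Hardy and Wright, 1979, Theorem 328). Every $d$ in (4) satisfies $d\le n^2W\delta$.

**Theorem 2.** *Suppose that $A$ has no double resonance of period at most $Q$. Then $(A,C)$ is $\delta$-detectable if and only if $(A^d,C)$ is detectable for $d=1,\dots,\delta$.*

The following examples limit how far these statements can be improved.

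**Proposition 1.**

*(a) For every prime $\delta$, there is an observable second-order system that is not $\delta$-detectable and satisfies (3) with $\le$ in place of $<$.*

*(b) For all $n\ge3$ and $\delta\ge2$, there is a single-output system of order $n$ that is not $\delta$-detectable, although every period $d\le(n-1)\delta/2$ merges no pair and leaves $(A^d,C)$ observable.*

The proofs are in Appendix A. A pattern that hides a state makes a matrix of roots of unity rank deficient, and hence all its Galois conjugates as well. Each conjugate forces the pattern to have large Fourier coefficients, while Parseval's identity limits their total energy. The argument combines two classical tools: mean squares over cyclotomic conjugates (Cassels, 1969) and the trace bound on the rank (see Alon, 2009).

**Remark 1.** By Proposition 1(b), the hypothesis of Theorem 2 cannot be dropped. The dependence on $\delta$ of the periods to be examined is optimal in both theorems, up to the factors $W$. The optimal power of $n$ remains open.

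**Remark 2.** Neither theorem requires sampling above the Nyquist rate. For example, consider a detectable system with four distinct critical eigenvalues whose ratios all have order $101\cdot103$, so that $\varphi=10200$. Theorem 1 admits every $\delta\le1134$, however fast the modes oscillate. The bound $(2\delta)^3$ from the introduction admits only $\delta\le10$.

## 4. Data-based Detectability Guarantees

Since the criteria involve finitely many resonances, they can hold on a whole neighborhood of $\hat\Theta$. We first describe a test for this.

Suppose that $\hat A=V\operatorname{diag}(\hat\lambda_1,\dots,\hat\lambda_n)V^{-1}$, where $V$ has unit columns. Put
$$r_\lambda=\|V\|\|V^{-1}\|\,r,\qquad \mathcal I=\{i:|\hat\lambda_i|+r_\lambda\ge1\}.$$
We call the estimated eigenvalues *separated* if $|\hat\lambda_i-\hat\lambda_j|>2r_\lambda$ for $i\ne j$. Two distinct indices $i,j\in\mathcal I$ are *flagged at order $d$* if $|\hat\lambda_i-\zeta\hat\lambda_j|\le2r_\lambda$ for some root of unity $\zeta$ of order $d$. Let $\hat N_d$ count the ordered pairs flagged at order $d$. The test uses the following conditions.

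- **(T1)** For every $i\in\mathcal I$, the smallest singular value of $\begin{bmatrix}\hat\lambda_iI-\hat A\\ \hat C\end{bmatrix}$ exceeds $r+r_\lambda$.
- **(T2)** For every $2\le d\le n^2W\delta$, we have $(\delta-1)(n-1)\hat N_d<n\varphi(d)$.
- **(T3)** No pair is flagged at an order $d\le\delta$. Moreover, for each $q\le Q$, at most one unordered pair and its conjugate are flagged at divisors of $q$.

After one eigendecomposition, (T2) and (T3) require a number of scalar comparisons that is polynomial in $n$ and $\delta$. No sampling patterns are enumerated.

**Theorem 3.** *Let Assumption 1 hold.*

*(a) If the data are $\delta$-informative, then (2) holds with the same $c$ and $\eta$ for all members of $\Sigma$.*

*(b) If no member of $\Sigma$ has a double resonance of period at most $Q$, then the data are $\delta$-informative if and only if $\delta\le\delta_{\rm per}$.*

*(c) If $p=1$ and $n^2W\delta\le\delta_{\rm per}$, then the data are $\delta$-informative.*

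*(d) If the estimated eigenvalues are separated, (T1) holds, and either (T2) or (T3) holds, then the data are $\delta$-informative.*

The proof is in Appendix B. Part (c) needs no hypothesis on double resonances. With one output, passing from periodic to arbitrary patterns thus reduces the certifiable gap by a factor of order at most $n^2W$.

**Remark 3.** Part (a) supplies the detectability assumption of Wolff et al. (2025) with constants that depend only on the data and $\delta$. For rational data and $\varepsilon$, these constants are computable. Indeed, by (a), inequality (A.1) below holds throughout the semialgebraic set $\Sigma$ for some integers $T$ and $\kappa$. Each candidate can be checked by quantifier elimination, so a search terminates. We do not claim that this search is efficient or that the constants are small.

## 5. Application to Undamped Oscillations

We now consider $n=2\nu$ states with frequency vector $\theta\in(0,1/2)^\nu$. When the modes are undamped, any two eigenvalues can resonate. We first show that polynomially accurate frequencies typically suffice to exclude double resonances.

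**Proposition 2.** *Let $\theta$ be uniformly distributed on $(0,1/2)^\nu$, and let $\beta>0$. With probability at least $1-n^4Q^3\beta^2/2$, no real matrix with eigenvalues $r_je^{\pm2\pi\mathrm i\theta_j'}$, where $r_j>0$ and $\|\theta'-\theta\|_\infty\le\beta$, has a double resonance of period at most $Q$.*

Next, we determine how the certifiable gap depends on the noise. Let the true state matrix be
$$A(\theta)=J\operatorname{diag}\big(\operatorname{Rot}(2\pi\theta_1),\dots,\operatorname{Rot}(2\pi\theta_\nu)\big)J^{-1},$$
where $J$ is real and invertible and $\operatorname{Rot}$ denotes a planar rotation. Its eigenvectors $v_{\pm1},\dots,v_{\pm\nu}$ can be chosen independently of $\theta$.

**Assumption 2.** We have $p<n$, and any $p$ of the vectors $Cv_{\pm j}$ are linearly independent. The noise-free offline trajectory is fixed, and its matrix $\Phi$ has full row rank. For each assumed noise bound $\varepsilon$, the actual noise entries have magnitude at most $\varepsilon/2$.

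**Theorem 4.** *For Lebesgue-almost every $\theta$, the following holds under Assumption 2. With $\ell=\lfloor p/2\rfloor+1$,*
$$\lim_{\varepsilon\to0}\frac{\log\delta_{\rm irr}}{\log(1/\varepsilon)}
=\lim_{\varepsilon\to0}\frac{\log\delta_{\rm per}}{\log(1/\varepsilon)}=\frac{\ell}{\ell+1}. \tag{6}$$
*If $p$ is odd, then $\delta_{\rm irr}=\delta_{\rm per}$ for all sufficiently small $\varepsilon$. If $p=1$, the test in Theorem 3(d) certifies gaps with the exponent in (6).*

The proofs are in Appendix C. Table 1 lists the first cases.

| Number of sensors | Largest certifiable gap |
|---|---|
| 1 | $\varepsilon^{-1/2+o(1)}$ |
| 2 or 3 | $\varepsilon^{-2/3+o(1)}$ |
| 4 or 5 | $\varepsilon^{-3/4+o(1)}$ |

*Table 1. Certifiable gaps in the setting of Theorem 4.*

For almost every $\theta$, the true system has no resonance and is $\delta$-detectable for every $\delta$. The limitation in (6) is therefore caused entirely by the offline noise. Sensors act in pairs because making one frequency rational merges two conjugate eigenvalues.

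## 6. Conclusion

We showed that polynomially many resonance conditions guarantee detectability of a detectable linear system under all sampling patterns with bounded gaps. Without double resonances of polynomially bounded period, the periodic patterns decide the question exactly. As a consequence, the detectability assumption of sample- and data-based MHE can be certified from sufficiently accurate offline data. For typical undamped systems, we found the exact exponent relating this accuracy to the admissible gap.

Useful bounds on the constants in (2) remain open. So does the gap between $n$ and $n^2$ in the resonance orders that must be examined.

## References

Alon, N. (2009). Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 18.

Bauer, F.L. and Fike, C.T. (1960). Norms and exclusion theorems. *Numer. Math.*, 2.

Canetti, R., Friedlander, J., Konyagin, S., Larsen, M., Lieman, D., and Shparlinski, I. (2000). On the statistical properties of Diffie–Hellman distributions. *Israel J. Math.*, 120.

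Cassels, J.W.S. (1969). On a conjecture of R. M. Robinson about sums of roots of unity. *J. Reine Angew. Math.*, 238.

Evertse, J.-H. (1999). The number of solutions of linear equations in roots of unity. *Acta Arith.*, 89.

Hardy, G.H. and Wright, E.M. (1979). *An Introduction to the Theory of Numbers*, 5th edition. Oxford University Press.

Jungers, R.M., Kundu, A., and Heemels, W.P.M.H. (2018). Observability and controllability analysis of linear systems subject to data losses. *IEEE Trans. Automat. Control*, 63. arXiv:1609.05840.

Kalman, R.E., Ho, Y.C., and Narendra, K.S. (1963). Controllability of linear dynamical systems. *Contrib. Differential Equations*, 1.

Kelley, Z. (2016). Roots of sparse polynomials over a finite field. arXiv:1602.00208.

Krauss, I., Lopez, V.G., and Müller, M.A. (2022). Sample-based observability of linear discrete-time systems. *Proc. IEEE Conference on Decision and Control*.

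Krauss, I., Lopez, V.G., and Müller, M.A. (2025). Sample-based moving horizon estimation. Preprint.

Lech, C. (1953). A note on recurring series. *Ark. Mat.*, 2.

Park, S.Y. and Sahai, A. (2013). Intermittent Kalman filtering: eigenvalue cycles and nonuniform sampling. arXiv:1308.6107.

Tao, T. (2005). An uncertainty principle for cyclic groups of prime order. *Math. Res. Lett.*, 12.

van Waarde, H.J., Eising, J., Trentelman, H.L., and Camlibel, M.K. (2020). Data informativity: a new perspective on data-driven analysis and control. *IEEE Trans. Automat. Control*, 65.

Wang, L.Y., Li, C., Yin, G.G., Guo, L., and Xu, C.-Z. (2011). State observability and observers of linear-time-invariant systems under irregular sampling and sensor limitations. *IEEE Trans. Automat. Control*, 56.

Wolff, T.M., Lopez, V.G., and Müller, M.A. (2024). Robust data-driven moving horizon estimation for linear discrete-time systems. *IEEE Trans. Automat. Control*, 69.

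Wolff, T.M., Krauss, I., Lopez, V.G., and Müller, M.A. (2025). Data-based moving horizon estimation under irregularly measured data. arXiv:2512.20259.

## Appendix A. Proofs of Theorems 1 and 2 and Proposition 1

The argument has three parts. Part I reduces $\delta$-detectability to a question about periodic zero sets. Part II bounds the density of such sets. Part III derives the results.

### Part I: Reduction to periodic zero sets

The first step in the following lemma is a compactness argument like that of Jungers et al. (2018, Lemma 2).

**Lemma 3.** *The pair $(A,C)$ is $\delta$-detectable if and only if there are no $x\in X_+\setminus\{0\}$ and $\Omega\in K_\delta$ with $CA^tx=0$ for all $t\in\Omega$. In that case, (2) holds with common constants on a neighborhood of $(A,C)$.*

*Proof.* Inequality (2) extends to complex $x$ by adding it for the real and imaginary parts. If the output vanishes on $\Omega$, it gives $A^tx\to0$. For $x\in X_+$, this forces $x=0$.

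For the converse, put $Y_\Omega(x,T)^2=\sum_{j\in\Omega,\,j<T}\|CA^jx\|^2$. There is a $T_0$ such that $Y_\Omega(\cdot,T_0)$ is a norm on $X_+$ for every $\Omega\in K_\delta$. Otherwise, for each $T$ we could choose a unit vector $x_T\in X_+$ and a pattern $\Omega_T$ with $Y_{\Omega_T}(x_T,T)=0$. The family $K_\delta$ is compact under pointwise convergence of indicator functions, so a limit point would contradict the hypothesis.

Only finitely many initial segments of length $T_0$ occur. Hence $\|A^{T_0}x\|\le\kappa Y_\Omega(x,T_0)$ on $X_+$, with $\kappa$ independent of $\Omega$. For general $x$ with stable spectral component $x_-$, the triangle inequality gives
$$\|A^{T_0}x\|\le\kappa Y_\Omega(x,T_0)+\kappa'\|x_-\|$$
for some $\kappa'$. Apply this to $A^{T-T_0}x$ and the correspondingly shifted pattern, which again lies in $K_\delta$. For large $T$, we obtain
$$\|A^Tx\|\le\kappa Y_\Omega(x,T)+\tfrac14\|x\|.$$
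With $1/2$ in place of $1/4$, this holds on a bounded neighborhood of $(A,C)$. On that neighborhood,
$$\|A^Tx\|^2\le\tfrac12\|x\|^2+2\kappa^2Y_\Omega(x,T)^2\qquad\text{for all }x\text{ and all }\Omega\in K_\delta. \tag{A.1}$$
Iterate (A.1) over blocks of length $T$, and bound the last incomplete block using $\max_{j<T}\|A^j\|$. This yields (2) with $\eta=2^{-1/T}$. ∎

**Lemma 4.** *If $(A,C)$ is not $\delta$-detectable, there are a nonempty subset $S$ of one resonance class and eigenvectors $v_\lambda$, $\lambda\in S$, such that*
$$y(t)=\sum_{\lambda\in S}Cv_\lambda\lambda^t \tag{A.2}$$
*has a nonempty periodic zero set $Z\subseteq\mathbb Z$ with gaps at most $\delta$. If $Z$ contains a residue class modulo $d$, then $(A^d,C)$ is not detectable.*

*Proof.* Take $x$ and $\Omega$ from Lemma 3. Write $A^tx=\sum_\lambda X_\lambda(t)\lambda^t$, where the sum runs over critical eigenvalues and the $X_\lambda$ are vector polynomials, not all zero. By the Jordan form, the leading coefficient of a nonzero $X_\lambda$ is an eigenvector for $\lambda$.

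Apply Lemma 1 to each component of $CA^tx$. Let $q$ be a common multiple of the differences of the resulting progressions and of the orders of all ratios within resonance classes. If a residue class $b+q\mathbb Z$ contains infinitely many points of $\Omega$, then $CA^{b+qs}x=0$ for all large $s$. The value $\lambda^q$ is constant on each resonance class and differs between classes. Linear independence of exponential polynomials therefore gives
$$\sum_{\lambda\in\mathcal C}CX_\lambda(b+qs)\lambda^b=0$$
identically in $s$, for every class $\mathcal C$.

Fix a class on which some $X_\lambda$ is nonzero. Let $S$ consist of its elements for which $X_\lambda$ has maximal degree, and let $v_\lambda$ be their leading coefficients. Comparing leading coefficients gives $y(b)=0$ for every $b$ as above. The zero set of $y$ is $q$-periodic, so it contains all but finitely many points of $\Omega$. Hence its gaps are at most $\delta$.

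Finally, suppose that $y$ vanishes on $b+d\mathbb Z$. Then $\sum_{\lambda\in S}\lambda^bv_\lambda$ is a nonzero vector of $X_+$ that is unobservable for $(A^d,C)$. ∎

### Part II: Averaging over Galois conjugates

**Lemma 5.** *Let $\lambda_1,\dots,\lambda_k$ be distinct nonzero complex numbers whose ratios are roots of unity. Let $N_d$ count the ordered pairs whose ratio has order $d\ge2$. Let $y(t)=\sum_ic_i\lambda_i^t$, where the $c_i\in\mathbb C^p$ are not all zero. Suppose that the periodic zero set $Z$ of $y$ has density $\rho>0$. Then $k\ge2$, and the following hold.*

*(a) Some $d\ge2$ satisfies $(1/\rho-1)(k-1)N_d\ge k\varphi(d)$.*

*(b) There are $d$ with $N_d>0$ and $b\in\mathbb Z$ such that the zeros of $s\mapsto y(b+ds)$ have density at least $\rho\big(1+\varphi(d)/(k-1)^2\big)$.*

*Proof.* A single nonzero exponential has no zeros, so $k\ge2$. Put $\zeta_i=\lambda_i/\lambda_1$, choose $q$ with $\zeta_i^q=1$ for all $i$, and let $Z_0=Z\cap[0,q)$. For $\zeta^q=1$ and $d\mid q$, define
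$$g(\zeta)=\frac1{|Z_0|}\sum_{t\in Z_0}\zeta^t,\qquad E_d=\sum_{\zeta\text{ of order }d}|g(\zeta)|^2.$$

For $a$ coprime to $q$, consider the matrix $M_a=(\zeta_i^{at})_{t\in Z_0,\,i\le k}$. Since $y$ vanishes on $Z_0$, we have $\operatorname{rank}M_1\le k-1$. The $q$th cyclotomic field has an automorphism that sends every $q$th root of unity $\zeta$ to $\zeta^a$. It maps $M_1$ to $M_a$ and preserves the vanishing of minors. Thus $\operatorname{rank}M_a\le k-1$.

The Hermitian matrix $G_a=M_a^*M_a/|Z_0|$ has entries $g((\zeta_j/\zeta_i)^a)$, unit diagonal, and at most $k-1$ nonzero eigenvalues. By the Cauchy–Schwarz inequality,
$$k^2=(\operatorname{tr}G_a)^2\le(k-1)\operatorname{tr}(G_a^2).$$
Subtracting the contribution of the diagonal gives
$$\sum_{i\ne j}\big|g\big((\zeta_j/\zeta_i)^a\big)\big|^2\ge\frac k{k-1}.$$
Now average over the units $a$ modulo $q$. If $\zeta$ has order $d$, then $\zeta^a$ is uniformly distributed over the roots of order $d$, because reduction of units modulo $d$ is a surjective homomorphism. Therefore
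$$\sum_{d\mid q,\ d\ge2}\frac{N_dE_d}{\varphi(d)}\ge\frac k{k-1}. \tag{A.3}$$

Parseval's identity modulo $q$ gives $\sum_{d\mid q}E_d=q/|Z_0|=1/\rho$. Since $E_1=1$, the $E_d$ in (A.3) sum to $1/\rho-1$. Taking $d$ with maximal $N_d/\varphi(d)$ proves (a).

For (b), note that $\sum_dN_d=k(k-1)$. By (A.3), some $d$ with $N_d>0$ satisfies $E_d\ge\varphi(d)/(k-1)^2$. Let $\pi_b$ be the fraction of $Z_0$ that is congruent to $b$ modulo $d$. Parseval's identity modulo $d$ yields
$$1+E_d\le\sum_{\zeta^d=1}|g(\zeta)|^2=d\sum_{b=0}^{d-1}\pi_b^2\le d\max_b\pi_b.$$
The zeros of $s\mapsto y(b+ds)$ have density $d\pi_b\rho$, which proves (b). ∎

**Lemma 6.** *In Lemma 5, suppose that $k\le n$ and $\rho\ge1/\delta$. Then there are integers $1=q_0\mid q_1\mid\cdots\mid q_j$, with $1\le j\le n-1$, such that $y$ vanishes on a residue class modulo $q_j$ and, for $1\le i\le j$,*
$$q_i\le\delta(n^2W)^i.$$
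*Moreover, for each such $i$, two of $\lambda_1,\dots,\lambda_k$ have equal $q_i$th powers but different $q_{i-1}$th powers.*

*Proof.* We construct subsequences $y_i(s)=y(b_i+q_is)$ whose zero densities satisfy
$$\rho_i\ge\frac1\delta\max\Big\{1,\frac{q_i}{(n^2W)^i}\Big\}. \tag{A.4}$$
Start with $y_0=y$, which is not identically zero because the $\lambda_h$ are distinct.

If $y_i$ is not identically zero, regard it as an exponential sum in the distinct values of $\lambda_h^{q_i}$ and apply Lemma 5(b). This gives $q_{i+1}=q_id$ and
$$\rho_{i+1}\ge\rho_i\big(1+\varphi(d)/n^2\big).$$
Since $\rho_{i+1}\le1$ and $\rho_i\ge1/\delta$, we have $\varphi(d)\le n^2\delta$. Hence $\varphi(d)\ge d/W$, and (A.4) follows for $i+1$.

Because $N_d>0$, the number of distinct powers drops at each step. The process thus reaches an identically zero subsequence after at most $k-1$ steps. The bound on $q_i$ follows from (A.4) and $\rho_i\le1$. ∎

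### Part III: Derivation of the criteria

*Proof of Theorem 1.* Suppose that $(A,C)$ is not $\delta$-detectable, and take $y$ from Lemma 4. Detectability gives $Cv_\lambda\ne0$ for $\lambda\in S$. Apply Lemma 5(a) to the whole resonance class containing $S$, with zero coefficients outside $S$. Since $1/\rho-1\le\delta-1$, the conclusion contradicts (3).

If (3) fails for some $d$, then $0<N_d(\mathcal C)\le k(k-1)$. Thus some ratio has order $d$, and $\varphi(d)\le(k-1)^2(\delta-1)$. This proves the last claim. ∎

*Proof of Theorem 2.* Necessity was noted after Definition 1. For sufficiency, suppose that $(A^d,C)$ is detectable for all $d\le\delta$, but $(A,C)$ is not $\delta$-detectable. Take $S$, $y$ and $Z$ from Lemma 4. All coefficients $Cv_\lambda$ are nonzero. By the last statement of Lemma 4, it suffices to find a residue class of modulus at most $\delta$ in $Z$.

Apply Lemma 6. If $j\ge2$, then $q_2\le Q$ merges one pair that $q_1$ merges and another that $q_1$ does not merge. These pairs are neither equal nor conjugate, contrary to the hypothesis. Hence $j=1$, and $y$ vanishes on a class $b+q_1\mathbb Z$ with $q_1\le Q$.

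Group the elements of $S$ by their $q_1$th powers. The sum of $Cv_\lambda\lambda^b$ over each group is zero, so each group has at least two elements. But $q_1$ merges at most one pair and its conjugate, while a group of three would contain three pairs. Thus either $S=\{\lambda,\mu\}$, or $S$ consists of two disjoint groups $\{\lambda,\mu\}$ and $\{\bar\lambda,\bar\mu\}$.

Put $\zeta=\mu/\lambda$, so that $\bar\lambda=\zeta\bar\mu$. There are vectors $a\ne0$ and $a'$, with $a'=0$ in the first case, such that
$$\begin{aligned}y(b+s)&=a(\lambda^s-\mu^s)+a'(\bar\lambda^s-\bar\mu^s)\\&=(1-\zeta^s)(a\lambda^s-a'\bar\mu^s).\end{aligned}$$
The first factor vanishes exactly on one residue class modulo the order $d$ of $\zeta$, and $d$ divides $q_1$. If the second factor has no zeros, the gap bound gives $d\le\delta$, as required.

Otherwise $|S|=4$, and the second factor vanishes exactly on one residue class modulo the order $d'$ of $\lambda/\bar\mu$. We have $d'\ne d$, since otherwise $\{\lambda,\mu\}$ and $\{\lambda,\bar\mu\}$ would form a double resonance of period $d\le Q$. So $Z$ is the union of two residue classes with different moduli. By comparing densities, the sparser class cannot meet every open interval between consecutive points of the denser class. Hence $Z$ has a gap of length $\min\{d,d'\}$, and $\min\{d,d'\}\le\delta$. ∎

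*Proof of Proposition 1.* For (a), take $A=\operatorname{Rot}(\pi/\delta)$ and $C=(1\ \ 0)$. There is one class, with $k=2$ and $N_\delta=2$. Both sides of (3) equal $2(\delta-1)$ at $d=\delta$, and all other counts vanish. Since $A^\delta=-I$, the pair $(A^\delta,C)$ is not detectable.

For (b), Bertrand's postulate gives a prime $q$ with $(n-1)\delta/2<q\le(n-1)\delta$. It is odd and at least $n$. Choose a real observable single-output pair whose eigenvalues are $n$ distinct $q$th roots of unity, closed under conjugation. No period $d<q$ merges a pair, so $(A^d,C)$ is observable for these $d$.

There are at most $n-1$ multiples of $\delta$ in $[0,q)$. Hence some $x\ne0$ satisfies $CA^tx=0$ at all of them. Since $A^q=I$, the output vanishes on their $q$-periodic extension, which belongs to $K_\delta$. Lemma 3 completes the proof. ∎

## Appendix B. Proof of Theorem 3

(a) Cover the compact set $\Sigma$ by finitely many of the neighborhoods from Lemma 3, and take the largest $c$ and $\eta$.

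(b) Apply Theorem 2 to every member of $\Sigma$.

(c) Every member is detectable. Suppose that one has a ratio of distinct critical eigenvalues whose order $d$ satisfies (4). Then $d\le n^2W\delta\le\delta_{\rm per}$, and $A^d$ has a critical eigenvalue of geometric multiplicity at least two. For $p=1$, this contradicts detectability of $(A^d,C)$. Hence Theorem 1 applies to every member.

(d) Fix a member of $\Sigma$. By Lemma 2 and the theorem of Bauer and Fike (1960), the eigenvalues of every matrix on the segment from $\hat A$ to $A$ lie in the discs of radius $r_\lambda$ about the $\hat\lambda_i$. These discs are disjoint. By continuity, each contains exactly one eigenvalue $\lambda_i$ of $A$. This labeling respects conjugation, and critical eigenvalues have indices in $\mathcal I$.

The Hautus matrix of $(A,C)$ at $\lambda_i$ differs from the matrix in (T1) by at most $r+r_\lambda$ in norm. Thus $(A,C)$ is detectable. Moreover, $\lambda_i=\zeta\lambda_j$ with $|\zeta|=1$ implies $|\hat\lambda_i-\zeta\hat\lambda_j|\le2r_\lambda$. So every resonant pair of critical eigenvalues is flagged at its order.

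Suppose that (T2) holds. Since $N_d(\mathcal C)\le\hat N_d$ and $(k-1)/k\le(n-1)/n$, condition (3) holds for $d\le n^2W\delta$. For larger $d$ it holds automatically, because $\varphi(d)>n^2\delta$. Theorem 1 applies.

Suppose instead that (T3) holds. No period $d\le\delta$ merges a pair, so the critical eigenvectors of $A^d$ are those of $A$, and $(A^d,C)$ is detectable. There is also no double resonance of period at most $Q$. Theorem 2 applies. ∎

## Appendix C. Proofs of Proposition 2 and Theorem 4

Label the eigenvalues by $\pm1,\dots,\pm\nu$, and put $\theta_{-j}=-\theta_j$. To a pair of distinct labels $\{a,b\}$, attach the *form* $L(\theta)=\theta_a-\theta_b$. If $q$ merges this pair in a system with frequency vector $\theta'$, then $qL(\theta')\in\mathbb Z$.

Up to sign, there are $\nu^2$ forms, namely $2\theta_j$ and $\theta_i\pm\theta_j$ for $i<j$. Pairs that are neither equal nor conjugate have linearly independent forms.

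For linearly independent forms $L_1,\dots,L_h$, the map $\theta\mapsto(qL_i(\theta))_{i\le h}$ is a surjective homomorphism from $(\mathbb R/\mathbb Z)^\nu$ to $(\mathbb R/\mathbb Z)^h$. It therefore preserves the uniform distribution. For uniform $\theta$ on the torus, this gives
$$\Pr\Big(\max_{i\le h}\langle qL_i(\theta)\rangle\le\tau\Big)\le(2\tau)^h. \tag{C.1}$$

*Proof of Proposition 2.* A double resonance of period $q$ gives two independent forms with $\langle qL(\theta)\rangle\le2q\beta$. By (C.1), the probability on the torus that this happens for some $q\le Q$ is at most
$$\frac{\nu^4}2\sum_{q\le Q}(4q\beta)^2\le\frac{n^4Q^3\beta^2}2.$$
This event is invariant under sign changes of the coordinates of $\theta$. Its probability on $(0,1/2)^\nu$ is therefore the same. ∎

*Proof of Theorem 4.* Throughout, $n$ is fixed and $\varepsilon$ is sufficiently small.

**Part I: The consistent systems and their resonances.** Assumption 2 implies Assumption 1, with $r=O(\varepsilon)$. For almost every $\theta$, the true eigenvalues are simple. Every member of $\Sigma$ then has simple eigenvalues with arguments $\pm2\pi\theta_j'$, where $\|\theta'-\theta\|_\infty=O(\varepsilon)$. The independence condition of Assumption 2 is open, so every member satisfies it with its own eigenvectors and output matrix. In particular, every member is observable.

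Conversely, the finite offline trajectory depends smoothly on the frequencies, and the actual noise is at most $\varepsilon/2$. Hence there is $c_0>0$ such that $\Sigma$ contains the system $(A(\theta'),B,C,D)$ whenever $\|\theta'-\theta\|_\infty\le c_0\varepsilon$.

By (C.1) and the Borel–Cantelli lemma, almost every $\theta$ has the following property. For every $\gamma>0$, there is $c_\gamma>0$ such that
$$\max_{i\le h}\langle qL_i(\theta)\rangle\ge c_\gamma q^{-1/h-\gamma} \tag{C.2}$$
for all $q\ge1$ and all independent forms $L_1,\dots,L_h$. Fix such a $\theta$. If a member of $\Sigma$ satisfies $qL_i(\theta')\in\mathbb Z$ for $h$ independent forms, then the left side of (C.2) is $O(q\varepsilon)$. Consequently,
$$q\ge\varepsilon^{-h/(h+1)+o(1)}, \tag{C.3}$$
uniformly over $\Sigma$.

**Part II: Lower bound on $\delta_{\rm irr}$.** Suppose that a member is not $\delta$-detectable. By Lemmas 4 and 6, its output (A.2) vanishes on a class $b+q\mathbb Z$ with
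$$q\le\delta(n^2W)^{n-1}. \tag{C.4}$$
(For fixed $n$, the theorem of Schmidt (2000) could be used here in place of Lemma 6.) Group the elements of $S$ by their $q$th powers. Each group gives a linear dependence among the $Cv_\lambda$, so it has at least $p+1$ elements. There are two cases.

1. The group contains two conjugate eigenvalues. Their common $q$th power is real. Hence $2q\theta_j'\in\mathbb Z$ for every frequency occurring in the group, and there are at least $\lceil(p+1)/2\rceil=\ell$ of these.
2. The group contains no two conjugate eigenvalues. It then involves at least $p+1$ different frequencies. Comparing one element with the others gives $p\ge\ell$ independent forms with $qL(\theta')\in\mathbb Z$.

In either case, (C.3) holds with $h=\ell$. Since $W=O(\log\log(n^2\delta))$, inequality (C.4) gives $\delta\ge\varepsilon^{-\ell/(\ell+1)+o(1)}$. The same lower bound follows for $\delta_{\rm irr}$.

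**Part III: Upper bound on $\delta_{\rm per}$.** Since $p<n$, we have $\ell\le\nu$. Fix $\gamma>0$ and put $X=\varepsilon^{-\ell/(\ell+1)-\gamma}$. Dirichlet's simultaneous approximation theorem gives $1\le q\le X$ and integers $a_j$ with
$$|q\theta_j-a_j|\le2X^{-1/\ell}\qquad(j\le\ell).$$
Applying (C.2) to the forms $2\theta_1,\dots,2\theta_\ell$ shows that $q\ge X^{1-o(1)}$. Therefore
$$|\theta_j-a_j/q|\le X^{-1-1/\ell+o(1)}\le c_0\varepsilon.$$
Replacing $\theta_j$ by $a_j/q$ for $j\le\ell$ thus gives a member of $\Sigma$. The $q$th power of its state matrix has the eigenvalue $1$ with geometric multiplicity at least $2\ell>p$. This member is not detectable with period $q$, so $\delta_{\rm per}<X$. Since $\gamma$ is arbitrary and $\delta_{\rm irr}\le\delta_{\rm per}$, this proves (6).

**Part IV: Equality for odd $p$, and the test.** Put $\delta=\delta_{\rm per}$.

If $p=1$, then $Q=\varepsilon^{-1/2+o(1)}$. By (C.3), a double resonance in $\Sigma$ requires a period of at least $\varepsilon^{-2/3+o(1)}$. Theorem 3(b) gives $\delta_{\rm irr}=\delta_{\rm per}$.

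Now let $p=2\ell-1\ge3$, and suppose that a member is not $\delta$-detectable. Take $S$, $b$ and $q$ as in Part II. By (6) and (C.4), $q\le\varepsilon^{-\ell/(\ell+1)+o(1)}$. Thus (C.3) rules out $\ell+1$ independent forms with $qL(\theta')\in\mathbb Z$. Since $p\ge\ell+1$, case 2 cannot occur, and by case 1 the set $S$ involves at most $\ell$ frequencies. Hence $|S|=2\ell=p+1$.

The vectors $Cv_\lambda$, $\lambda\in S$, then satisfy exactly one linear relation up to scaling. So $y(t)=0$ if and only if the numbers $\lambda^{t-b}$, $\lambda\in S$, are all equal. The zero set is therefore a single residue class, and its modulus is at most $\delta$. By Lemma 4, this contradicts the definition of $\delta_{\rm per}$.

Finally, consider the test for $p=1$. We have $r_\lambda=O(\varepsilon)$, the estimated eigenvalues are separated, and (T1) holds. A pair flagged at order $d$ gives $\langle dL(\theta)\rangle=O(d\varepsilon)$ for its form $L$. By (C.2), $d\ge\varepsilon^{-1/2+o(1)}$. Condition (T2) holds whenever $n^2W\delta$ is smaller than every flagged order, and hence for gaps up to $\varepsilon^{-1/2+o(1)}$. ∎
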